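# One Controller Attains the Critical Value for Every Stabilizable Linear System with Intermittent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Sinopoli et al. show that estimating a linear Gaussian system through an erasure channel requires the arrival probability to exceed a critical value. Mo and Sinopoli [2] find that this value depends discontinuously on the system, and Park and Sahai [3] compute it in general. These works assume an exact model and knowledge of which packets were lost. This paper proves that feedback stabilization needs neither, provided the inputs reach the plant reliably. We construct one deterministic controller, depending only on the numbers of inputs and outputs. It stabilizes every stabilizable and detectable system in mean square at every arrival probability above the critical value. More generally, the observation matrix may switch according to a stationary finite-state Markov chain that is hidden from the controller. Under the usual Gaussian assumptions, and for every $s\ge2$, the controller bounds the $s$th moment of the state whenever this is possible with knowledge of the model and of the switching sequence. The bounds are finite but not of practical size.

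## I. Introduction

Feedback loops are increasingly closed over wireless networks, where measurements get lost, delayed or rescaled. A basic question is how unreliable such a network can be before an unstable plant can no longer be controlled. Sinopoli et al. [1] consider independent losses and prove that the expected error covariance of the Kalman filter diverges below a critical arrival probability $p_c$. When actuation is reliable, the separation principle makes $p_c$ the limit for control as well [5].

Much work has gone into computing this limit. Mo and Sinopoli [2] prove that $p_c=\max(1-|\lambda_1|^{-2},0)$ for diagonalizable non-degenerate systems, where $\lambda_1$ is the dominant eigenvalue. For degenerate second order systems they show that $p_c$ depends on whether the angle between the eigenvalues is a rational multiple of $2\pi$. Park and Sahai [3] obtain $p_c$ for all systems. Marelli et al. [4] treat correlated random observation matrices, up to the boundary case. In each of these works the filter is built from the exact model and is told which observation matrix was used.

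Other authors withhold the second piece of information. Nahi [6] introduces observations that may consist of noise alone. Elia [7] studies linear control over fading channels, where the limit for a single channel involves the product of all unstable eigenvalues. Ding et al. [8] prove that an undisclosed sensor gain with a continuous distribution can make stabilization impossible.

A separate line of work withholds the model. Over a perfect channel, Mårtensson [9] and Fu and Barmish [10] stabilize unknown noise-free plants by searching through controllers, and Guo [11] obtains time-average stability for stochastic plants of known order. Over lossy channels, Okano and Ishii [12] show that parametric uncertainty can tighten the limits on data rate and loss probability. Singh and Kumar [13] learn to control a fully observed scalar plant with a lossy actuator. Online learning of the Kalman filter has mostly been studied for non-explosive systems with complete observations; see [14] and its references.

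These results leave open whether the critical value can be attained without a model. The findings of [2] give reason for doubt. Noisy data cannot reveal whether an angle is rational, and in a degenerate system a mode can grow unseen while packets keep arriving. A large measurement therefore does not show that the controller in use is wrong. Moreover, moments are governed by exponentially rare loss patterns, so learning the plant with high probability is not enough.

In this paper we show that a single controller attains the limit for all plants and all stationary finite-state channels. It is given neither the matrices, nor the order, nor the statistics of the noise or the channel, nor the loss sequence. To our knowledge no earlier result attains the critical value for general unknown plants, even when losses are detected.

The controller does not identify the plant. It looks for a feedback rule under which large signals are rare. We prove that such a rule always exists, and that any such rule is nearly as good as Kalman filtering with the true model. The search through a dense list comes from [9], [10], and selection by measured performance from supervisory and unfalsified control [15], [16]. The adjustable scale resembles the zooming of [17]. The role of subspaces left unobserved by a loss pattern is known from [2]–[4].

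Section II formulates the problem, and Section III states the results. Section IV constructs the controller. Sections V and VI contain the proofs, and Section VII concludes.

## II. Problem Formulation

Consider the system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=C_kx_k+v_k, \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^r$, $y_k\in\mathbb R^m$, and $C_k$ belongs to a finite set $\mathcal C$ of matrices. We call $(A,B,\mathcal C)$ the *plant* and the sequence $\{C_k\}$ the *channel*. Norms are Euclidean and logarithms are to base 2.

The erasure channel is $C_k=\gamma_kC$ with $\gamma_k\in\{0,1\}$. Model (1) also covers separate links for different sensors, gains with finitely many values, and packets that do not identify their sensor. Bounded delays without time stamps are covered by stacking past states.

We use the following hypotheses where indicated.

- **(H1)** The channel is stationary. There is a constant $\zeta$ such that $P(\mathcal E\mid C_0,\dots,C_{k-1})\le\zeta P(\mathcal E)$ for every $k$ and every event $\mathcal E$ determined by $C_k,C_{k+1},\dots$
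- **(H2)** The vectors $x_0,w_k,v_k$ are Gaussian, mutually independent, and independent of the channel. Their covariances are $\Sigma_0\ge0$, $Q\ge0$ and $R>0$. The noises have zero mean, and $(A,Q^{1/2})$ is controllable.

A condition like (H1) appears in [4]. It holds with $\zeta=1$ for i.i.d. channels. It also holds for any function of a stationary finite Markov chain, with $1/\zeta$ the smallest positive stationary probability.

When the model and the channel sequence are known, the error covariance of the Kalman predictor satisfies $P_0=\Sigma_0$ and

$$P_{k+1}=AP_kA^T+Q-AP_kC_k^T(C_kP_kC_k^T+R)^{-1}C_kP_kA^T.$$

Suppose $C_k=\gamma_kC$, the $\gamma_k$ are i.i.d. with $P(\gamma_k=1)=p$, and $(C,A)$ is detectable. By [1], under (H2) there is a $p_c\in[0,1)$ with the following property. If $p>p_c$, then $EP_k$ is bounded for every $\Sigma_0$. If $p<p_c$, then it is unbounded for some $\Sigma_0$.

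**Definition 1.** An *informed controller* is designed for a given plant, noise law and channel law. Its input $u_k$ is a measurable function of $y_0,\dots,y_k$ and of the entire channel sequence.

**Definition 2.** A *blind controller* is a fixed sequence of measurable maps $u_k=\pi_k(y_0,\dots,y_{k-1})$.

## III. Main Result

This section states the results, which are proved in later sections. Throughout, $\mathcal U$ denotes the blind controller constructed in Section IV. It depends only on $m$ and $r$.

**Theorem 1.** *Consider any plant with $r$ inputs and $m$ outputs. Assume (H1) and (H2), and let $s\ge2$. The following are equivalent.*

*(a) Some informed controller achieves $\sup_kE|x_k|^s<\infty$.*

*(b) $(A,B)$ is stabilizable and $\sup_kE(\operatorname{tr}P_k)^{s/2}<\infty$.*

*(c) The controller $\mathcal U$ achieves $\sup_kE(|x_k|^s+|u_k|^s)<\infty$.*

**Corollary 1.** *Consider the i.i.d. erasure channel with $0<p\le1$. Assume (H2), with $(A,B)$ stabilizable and $(C,A)$ detectable. Then $\mathcal U$ achieves $\sup_kE|x_k|^2<\infty$ if and only if $p>p_c$.*

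For example, let $C=[1,1]$ and $B=C^T$. By [2], the critical value is $15/16$ for $A=\operatorname{diag}(2,-2)$ and $3/4$ for $A=\operatorname{diag}(2,-1.99)$. The same controller attains both.

Theorem 1 rests on a deterministic bound, for which we need two more definitions.

**Definition 3.** The *hidden subspace* and the *hidden gain* of the window of length $N$ starting at time $t$ are

$$\mathcal N(t,N)=\bigcap_{l=0}^{N-1}\ker(C_{t+l}A^l),\qquad G(t,N)=\max\{|A^Ne|:e\in\mathcal N(t,N),\ |e|\le1\}.$$

We write $h(t,N)=G(t,N)+2^{-N}$.

**Definition 4.** A *noise bound* is a sequence $\{\eta_k\}$ with $\eta_k\ge|w_k|+|v_k|$ for all $k$ and $\eta_0\ge|x_0|$.

**Theorem 2.** *Let $(A,B)$ be controllable, $N\ge1$ and $0<\varepsilon<1$. There is a constant $K$, depending only on the plant, $N$ and $\varepsilon$, with the following property. Under $\mathcal U$, for every sequence $C_k\in\mathcal C$, every initial state and noise, every noise bound and every $k$,*

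$$(|x_k|+|u_{k-1}|)^{1-\varepsilon}\le K\max_{0\le j\le k/N}\ 2^{\varepsilon jN}\,Z_{k-jN}\prod_{i=1}^{j}h(k-iN,N), \tag{2}$$

*where $u_{-1}=0$ and $Z_t=\max\big(1,\ \sup_{l\ge0}2^{-|t-l|}\eta_l^{1+\varepsilon}\big)$.*

No probability is involved in Theorem 2. The matrices $C_k$ may depend on the state or be chosen by an adversary. For random channels it yields moment bounds under noise that need not be Gaussian, centered or white.

**Theorem 3.** *Let $(A,B)$ be stabilizable, assume (H1), and let $s>0$. Suppose that*

$$\zeta\,E\,h(0,N)^s<1\quad\text{for some }N\ge1. \tag{3}$$

*Suppose also that some noise bound is independent of the channel and satisfies $\sup_kE\eta_k^{s_1}<\infty$ for some $s_1>s$. Then $\mathcal U$ achieves $\sup_kE(|x_k|^s+|u_k|^s)<\infty$.*

Theorem 3 also applies when the receiver detects a loss and enters zero, because this only replaces $v_k$ by $\gamma_kv_k$. Our last result shows that the condition $s_1>s$ cannot be weakened to $s_1=s$.

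**Theorem 4.** *Let $m=r=1$ and $s>0$. For every blind controller there are a controllable scalar plant with a constant channel satisfying (3), and a noise with $\sup_kE\eta_k^s<\infty$, such that $\sup_kE|x_k|^s=\infty$.*

## IV. Construction and Properties of the Controller

**Scale, flags and cost.** The controller maintains a scale

$$\sigma_0=1,\qquad\sigma_{k+1}=\max(1,\ \sigma_k/2,\ |y_k|,\ |u_k|).$$

Consequently

$$|y_l|,\,|u_l|\le\sigma_{l+1},\qquad\sigma_l\le2^{k-l}\sigma_k\quad(l\le k). \tag{4}$$

The *flag* $f_k$ equals 1 if $|y_k|>\sigma_k/2$ and 0 otherwise. The *cost* of step $k$ is the nonnegative integer

$$c_k=f_k+\big\lceil\log\max(1,\,2|u_k|/\sigma_k)\big\rceil.$$

It follows that

$$|u_k|\le2^{c_k-1}\sigma_k,\qquad\text{and}\qquad\sigma_{k+1}=\max(1,\sigma_k/2)\ \text{ if }c_k=0. \tag{5}$$

**Rules.** A *rule* consists of a nonempty finite set $\mathcal S$ of binary strings, closed under taking prefixes, together with $r\times m$ matrices $\Phi_0(f),\dots,\Phi_{t-1}(f)$ for each $f\in\mathcal S$ of length $t$. A *run* of the rule starting at time $a$ applies

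$$u_{a+t}=\sum_{l<t}\Phi_l(f)\,y_{a+l},\qquad f=(f_a,\dots,f_{a+t-1}),$$

for $t=0,1,\dots$ as long as $f\in\mathcal S$. Its *duration* is the first $t$ with $f\notin\mathcal S$, and its cost is the sum of the costs of its steps.

Rules with rational matrices form a countable set. Fix an enumeration $i=1,2,\dots$ of them. For rule $i$, let $L_i$ bound the duration and let $g_i\ge1$ bound $\sum_l\|\Phi_l(f)\|$. By (4), its inputs satisfy $|u_k|\le g_i2^{L_i-1}\sigma_k$. Hence any run of rule $i$, on any plant, costs at most

$$D_i=L_i(L_i+2+\log g_i).$$

**Epochs.** The controller $\mathcal U$ divides time into consecutive epochs $[a,b)$, starting with $a=0$. An epoch proceeds as follows.

1. Set the *horizon* $T=1+\lfloor\sqrt{\log\sigma_a}\rfloor$. Let $\ell\ge0$ be the largest integer with $D_1+\dots+D_\ell\le\sqrt T$. Give each of the rules $1,\dots,\ell$ the score 0.
2. Run the rule with the lowest score, breaking ties by index. When the run ends, replace that rule's score by the cost of the run divided by its duration. Repeat. If $\ell=0$, apply zero input instead.
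3. End the epoch at the first time $b>a$ at which $b=a+T$ or $\sigma_b>2^T\sigma_a$. A run in progress is abandoned.

Each $u_k$ depends only on $y_0,\dots,y_{k-1}$, so $\mathcal U$ is blind. For every $k\in[a,b)$,

$$2^{-(T-1)}\sigma_a\le\sigma_k\le2^T\sigma_a,\qquad c_k\le T. \tag{6}$$

## V. Pathwise Bound for Controllable Systems

This section proves Theorem 2. We fix a controllable plant, $N$, $\varepsilon$ and a noise bound. The trivial case $n=0$, in which $x_k=0$ and $G=0$, is allowed. We will often use

$$\eta_t\le Z_t,\qquad Z_l\le2^{|t-l|}Z_t.$$

We first state four intermediate results. The first says that the list contains a rule of arbitrarily small cost per step.

**Lemma 1.** *For every $\theta>0$ there are a rational rule $i^*$ and $\delta\in(0,1/2]$ with the following property. Every completed run of rule $i^*$ during which $\eta_k\le\delta\sigma_k$ costs at most $\theta$ times its duration. This holds for any state at the start of the run and any sequence $C_k\in\mathcal C$.*

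The value of $\theta$ will be chosen at the end. Given $\theta$, choose $\sigma_*$ so large that every epoch with $\sigma_a\ge\sigma_*$ has $\ell\ge i^*$ and $2\sqrt T+1\le\theta T$. Call an epoch, and each time in it, *clean* if $\sigma_a\ge\sigma_*$ and $\eta_k\le\delta\sigma_k$ throughout the epoch. Define

$$\bar c_k=\begin{cases}c_k&\text{if }k\text{ is clean},\\ 1&\text{if }k\text{ is not clean and }k+1\text{ is clean},\\ 0&\text{otherwise},\end{cases}\qquad\qquad\bar c[t,k)=\sum_{l=t}^{k-1}\bar c_l.$$

Below, $K$ denotes constants that may change from line to line and may depend on the plant, $N$, $\varepsilon$ and $\theta$. The constants $K_0,K_1,K_2,\kappa$ depend **only on the plant and $N$**.

**Lemma 2.** *For $0\le t\le k$, we have $\bar c[t,k)\le8\theta\,(1+k-t+\log\sigma_k)$.*

**Lemma 3.** *If $t$ is not clean, then $\sigma_t+|u_t|\le KZ_t$.*

**Lemma 4.** *There are $\kappa\ge1$ and $K_2\ge2$ such that $V_t=\max(|x_t|,\kappa\sigma_t)$ satisfies*

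$$V_{t+N}\le K_2^{\bar c[t,t+N)}\big(h(t,N)V_t+KZ_t\big)\qquad(t\ge0), \tag{7}$$

$$V_t\le K_2^{\bar c[0,t)}\,KZ_t\qquad(0\le t<N). \tag{8}$$

### A. Proof of Lemma 1

We describe a search for the initial state that can fail only a bounded number of times. We then follow its last failure by a quiet period long enough to pay for all of them. Time is counted from the start of the run, so that $x_0$ denotes the state at that moment.

*Step 1: the search.* Denote the inputs of the search by $u_t^\circ$, and let $z_t=\sum_{l<t}A^{t-1-l}Bu_l^\circ$.

A *guess* is a list $(t_1,C^1),\dots,(t_d,C^d)$ of times and elements of $\mathcal C$. It is *true* if $C_{t_i}=C^i$ for all $i$. Let $\Omega$ be the matrix obtained by stacking the blocks $C^iA^{t_i}$. The *kernel* of the guess is $\ker\Omega$, and its estimate of $x_0$ is

$$\hat x=\Omega^{+}\big(y_{t_i}-C^iz_{t_i}\big)_{i\le d},$$

where $\Omega^+$ is the pseudoinverse. The empty guess is true, with kernel $\mathbb R^n$ and estimate 0.

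The search holds a current guess, initially the empty one, and a queue of guesses, initially empty. It starts by *listening*, which means applying zero input. A flag raised at a listening time $t$ is an *alarm*. At an alarm the search does the following.

1. It extends the current guess by $(t,C)$ for each $C\in\mathcal C$. Each extension with a strictly smaller kernel is added to the queue.
2. It discards the current guess and takes the next one from the queue. If there is none, the run ends after this step.
3. With $\hat x$ the new estimate, it uses the inputs at times $t+1,\dots,t+n$ to bring $A^l\hat x+z_l$ to zero at $l=t+n+1$. By controllability these inputs can be taken to be fixed linear functions of $A^{t+1}\hat x+z_{t+1}$. Flags are ignored during these $n$ steps, and listening then resumes.

At every listening time, the current estimate therefore satisfies

$$A^t\hat x+z_t=0. \tag{9}$$

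The guesses form a tree of depth at most $n$ in which each node has at most $|\mathcal C|$ children. Each alarm discards one node, so there are at most $M=\sum_{i=0}^n|\mathcal C|^i$ alarms.

All discrete decisions depend only on the flags. Given the flags, $u_t^\circ$ is linear in $y_0,\dots,y_{t-1}$. There are finitely many flag strings of length $t$, so by (4),

$$|u_t^\circ|\le g(t)\,\sigma_t,$$

where $g(t)$ depends only on $t$ and the plant. If the applied inputs satisfy $|u_t-u_t^\circ|\le\sigma_t/2$, the first $W$ steps therefore cost at most

$$\Lambda(W)=\sum_{t<W}\big(3+\log(1+g(t))\big).$$

*Step 2: deadlines.* Let $W_0=1$, and choose integers

$$W_j>\max\big(W_{j-1}+n,\ \Lambda(W_{j-1}+n)/\theta\big),\qquad j=1,\dots,M.$$

Stop the search at time $W_j$, where $j$ is the first index such that exactly $j$ alarms occurred in $[0,W_j)$.

By induction, if the search has not stopped at $W_0,\dots,W_{j-1}$, then at least $j$ alarms occurred before $W_{j-1}$. So it stops by time $W_M$, and we have defined a rule with real matrices. Moreover, if it stops at $W_j$ with $j\ge1$, then all its alarms occurred before $W_{j-1}$.

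*Step 3: rational coefficients and noise.* Let $\delta\le1/2$ be small. By (4), we can replace the matrices by rational ones so close to them that the applied inputs satisfy $|u_t-u_t^\circ|\le\delta\sigma_t$. This is rule $i^*$.

Suppose $\eta_t\le\delta\sigma_t$ during the run. The plant is then driven by $u^\circ$ with process noise $w_t+B(u_t-u_t^\circ)$. By (4), for times $l\le t$ in the run,

$$y_l=C_l(A^lx_0+z_l)+O(\delta\sigma_t). \tag{10}$$

Here and in the rest of this step, the implied constants depend only on the plant and $W_M$. In particular they do not depend on $x_0$ or $\delta$.

We claim that the current guess or one of the queued guesses is always true. This holds initially, and it can only be lost when a true guess is discarded at an alarm time $t$. For that guess, (10) gives $\hat x=\Omega^+\Omega x_0+O(\delta\sigma_t)$, since only finitely many matrices $\Omega$ can occur. Put $e=(I-\Omega^+\Omega)x_0\in\ker\Omega$. By (9) and (10),

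$$y_t=C_tA^t(x_0-\hat x)+O(\delta\sigma_t)=C_tA^te+O(\delta\sigma_t).$$

Fix $\delta$ so small that the last error term has norm at most $\sigma_t/2$. Since $|y_t|>\sigma_t/2$, we get $C_tA^te\ne0$. The extension by $(t,C_t)$ is thus true and has a strictly smaller kernel, so it enters the queue. This proves the claim. In particular, the run never ends for lack of guesses.

*Step 4: the cost.* The run stops at some $W_j$. If $j=0$, it consists of one step with zero input and no flag, and costs nothing.

If $j\ge1$, the search listens without an alarm from time $W_{j-1}+n$ on. These steps have no flag and satisfy $|u_t|\le\delta\sigma_t\le\sigma_t/2$, so they cost nothing. The total cost is at most $\Lambda(W_{j-1}+n)\le\theta W_j$. ∎

### B. Proof of Lemmas 2, 3 and 4

*Proof of Lemma 2.* Consider a clean epoch with horizon $T$. By Lemma 1, the score of rule $i^*$ never exceeds $\theta$. A rule whose score exceeds $\theta$ is therefore not selected again in this epoch.

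It follows that the completed runs with cost per step above $\theta$ cost at most $D_1+\dots+D_\ell\le\sqrt T$ together. The other completed runs cost at most $\theta T$, and an abandoned run costs at most $\sqrt T$. Including the unit that may be charged just before it begins, the epoch contributes to $\bar c$ at most

$$\theta T+2\sqrt T+1\le2\theta T. \tag{11}$$

It remains to sum the horizons of all epochs, clean or not, that meet $\{t,\dots,k\}$. For a time $l$ in an epoch with horizon $T$, (6) gives

$$\log\sigma_l\ge(T-1)^2-(T-1)\ge T-2.$$

By (4), the epochs containing $t$ and $k$ thus have horizons at most $2+(k-t)+\log\sigma_k$ and $2+\log\sigma_k$, respectively.

Every epoch $[a,b)$ also satisfies

$$T\le2(b-a)+\log(\sigma_b/\sigma_a).$$

Indeed, either $b-a=T$ and $\sigma_b\ge2^{-T}\sigma_a$, or $\sigma_b>2^T\sigma_a$. The epochs strictly between the first and the last fill an interval $[a',b')$ with $t<a'\le b'\le k$. By telescoping, their horizons sum to at most

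$$2(b'-a')+\log\sigma_{b'}\le3(k-t)+\log\sigma_k.$$

All the horizons together sum to at most $4(1+k-t+\log\sigma_k)$, and (11) completes the proof. ∎

*Proof of Lemma 3.* Let $t$ lie in the epoch $[a,b)$. By (5) and (6),

$$\sigma_t+|u_t|\le4^T\sigma_a.$$

If $\sigma_a<\sigma_*$, the right side is bounded by a constant, and $Z_t\ge1$.

Otherwise some $l$ in the epoch has $\eta_l>\delta\sigma_l\ge\delta2^{-T}\sigma_a$. As $|t-l|<T$,

$$Z_t\ge2^{-T}(\delta2^{-T}\sigma_a)^{1+\varepsilon}\ge\delta^2\,8^{-T}\sigma_a^{1+\varepsilon}.$$

Since $T\le1+\sqrt{\log\sigma_a}$, we have $32^T\le K\sigma_a^\varepsilon$. Hence $4^T\sigma_a\le KZ_t$. ∎

*Proof of Lemma 4.* We begin with three inequalities.

First, (5) and Lemma 3 give $|u_t|\le2^{\bar c_t}\sigma_t+KZ_t$ at all times. Let $X_t=\max(|x_t|,\sigma_t)$ and $K_0=1+\|A\|+\|B\|+\max_{C\in\mathcal C}\|C\|$. Then

$$X_{t+1}\le K_02^{\bar c_t}X_t+KZ_t. \tag{12}$$

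Second,

$$\sigma_{t+1}\le\sigma_t/2+KZ_t\qquad\text{if }\bar c_t=0. \tag{13}$$

If $t$ is clean, this follows from (5). If not, then $t+1$ is not clean either, and Lemma 3 applies at $t+1$.

Third, split $x_t$ orthogonally as $e+e'$ with $e\in\mathcal N(t,N)$. There are finitely many sequences $C_t,\dots,C_{t+N-1}$, so $|e'|$ is at most a fixed multiple of $\sum_{l<N}|C_{t+l}A^lx_t|$. Expressing these terms through (1), we obtain a $K_1\ge1$ with

$$|x_{t+N}|\le G(t,N)|x_t|+K_1\sum_{l=t}^{t+N-1}(|y_l|+|u_l|+\eta_l). \tag{14}$$

Now set $\kappa=2^{N+1}NK_1$ and $K_2=2^{N+1}\kappa K_0^N$, and write $c=\bar c[t,t+N)$.

Suppose $c=0$. By (13), $\sigma_l\le\sigma_t+KZ_t$ for $t\le l\le t+N$, and

$$\kappa\sigma_{t+N}\le2^{-N}V_t+KZ_t.$$

By (4) and (14),

$$|x_{t+N}|\le G(t,N)|x_t|+2NK_1\sigma_t+KZ_t\le h(t,N)V_t+KZ_t.$$

These two bounds give (7).

Suppose instead $c\ge1$. Iterating (12) gives

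$$V_{t+N}\le\kappa K_0^N2^c(V_t+KZ_t).$$

Since $\kappa K_0^N2^c\le2^{-N}K_2^c$ and $2^{-N}\le h(t,N)$, we again obtain (7).

Finally, (8) follows by iterating (12) from time 0, because $X_0\le Z_0$. ∎

### C. Proof of Theorem 2

Since $K_2$ does not depend on $\theta$, we may choose $\theta$ with $8\theta\log K_2\le\varepsilon/2$. As $1\le\sigma_k\le V_k$, Lemma 2 gives

$$K_2^{\bar c[t,k)}\le2^{\varepsilon(1+k-t)/2}\,V_k^{\varepsilon}. \tag{15}$$

Let $J=\lfloor k/N\rfloor$. Put $t_j=k-jN$ for $0\le j\le J$, and $t_{J+1}=0$. Apply (7) at $t_1,\dots,t_J$ and (8) at $t_J$. This gives

$$V_k\le K\sum_{j=0}^{J}K_2^{\bar c[t_{j+1},k)}\,Z_{t_j}\prod_{i=1}^jh(t_i,N).$$

Insert (15), use $k-t_{j+1}\le(j+1)N$, and divide by $V_k^\varepsilon$:

$$V_k^{1-\varepsilon}\le K\sum_{j=0}^{J}2^{\varepsilon jN/2}\,Z_{t_j}\prod_{i=1}^jh(t_i,N).$$

The series $\sum_j2^{-\varepsilon jN/2}$ converges, so the right side is at most a constant times the maximum in (2). By (4), $|x_k|+|u_{k-1}|\le2V_k$, and (2) follows. ∎

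## VI. A Complete Characterization of Moment Stability

We now take expectations in Theorem 2. We then show that the same hidden gains limit every informed controller.

### A. Proof of Theorem 3

We first reduce to the controllable case. Split $x_k=x_k'+x_k''$ orthogonally, with $x_k'$ in the controllable subspace. That subspace is $A$-invariant and contains the range of $B$. By stabilizability, $x_k''$ obeys a stable recursion driven only by $w$.

The component $x_k'$ obeys a controllable system of the form (1), in which the terms involving $x_k''$ count as noise. Its hidden gains are at most those of the full plant. For suitable $K$ and $\beta<1$, the sequence

$$K\sum_{l\le k}\beta^{k-l}\eta_l$$

bounds $|x_k''|$ and is a noise bound for the reduced system. It is independent of the channel and has bounded moments of order $s_1$. We may therefore assume that $(A,B)$ is controllable.

Take $N$ from (3). The variable $h(0,N)$ has finitely many values, all positive. Hence for small $\varepsilon>0$, the exponent $s'=s/(1-\varepsilon)$ satisfies

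$$(1+\varepsilon)s'\le s_1,\qquad\rho:=2^{\varepsilon Ns'}\,\zeta\,E\,h(0,N)^{s'}<1.$$

The first inequality gives

$$\sup_tEZ_t^{s'}\le1+\sup_t\sum_l2^{-s'|t-l|}E\eta_l^{(1+\varepsilon)s'}<\infty.$$

Applying (H1) to one window at a time, starting with the latest, gives

$$E\prod_{i=1}^jh(k-iN,N)^{s'}\le\big(\zeta\,E\,h(0,N)^{s'}\big)^j.$$

Raise (2) to the power $s'$ and bound the maximum by the sum. Since $\{Z_t\}$ is independent of the channel,

$$E(|x_k|+|u_{k-1}|)^s\le K\,\sup_tEZ_t^{s'}\,\sum_{j\ge0}\rho^j,$$

which is finite and does not depend on $k$. ∎

### B. Proof of Theorem 1 and Corollary 1

We need a lower bound on the Kalman covariance.

**Lemma 5.** *Under (H2) there is an $\alpha>0$ such that, for every channel sequence and every $k=(J+1)n$,*

$$\operatorname{tr}P_k\ge\alpha\sum_{j=1}^JG(k-jn,jn)^2.$$

*Proof.* Fix the channel sequence and set $u=0$. Represent $w_l=Q^{1/2}\omega_l$ and $v_l=R^{1/2}\omega_l'$ with independent standard Gaussian vectors. For $t\in\{n,2n,\dots,Jn\}$, let $\xi_t$ collect $\omega_l$ and $\omega_l'$ for $t-n\le l<t$.

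There is a linear map $\Psi_t$ such that adding $\Psi_te$ to $\xi_t$ adds $e$ to $x_t$ and leaves $y_0,\dots,y_{t-1}$ unchanged. Its $\omega$ part steers the state, which is possible because $(A,Q^{1/2})$ is controllable. Its $\omega'$ part cancels the effect on the outputs, which is possible because $R>0$. As $\mathcal C$ is finite, $\|\Psi_t\|^2\le1/\alpha$ for a fixed $\alpha>0$.

Let $\Pi_t$ be the orthogonal projector onto $\mathcal N(t,k-t)$. Since $I-\alpha\Psi_t\Pi_t\Psi_t^T\ge0$, we can represent

$$\xi_t=\xi_t'+\Psi_te_t,$$

where $e_t$ is centered Gaussian with covariance $\alpha\Pi_t$ and all the summands are independent.

The outputs $y_0,\dots,y_{k-1}$ do not depend on the $e_t$, whereas $x_k$ contains the additive term $\sum_tA^{k-t}e_t$. Therefore

$$P_k\ge\alpha\sum_tA^{k-t}\Pi_t(A^{k-t})^T.$$

The trace of each summand is at least $\|A^{k-t}\Pi_t\|^2=G(t,k-t)^2$. ∎

*Proof of Theorem 1.* A blind controller is in particular informed, so (c) implies (a).

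Assume (a). If $(A,B)$ were not stabilizable, some nonzero complex row vector $q$ would satisfy $qA=\lambda q$ and $qB=0$ with $|\lambda|\ge1$. By (H2), $qQ^{1/2}\ne0$. Then $E|qx_k|^2$ would grow at least linearly under any controller, contrary to (a).

Next, condition on the channel sequence and on $y_0,\dots,y_{k-1}$. The inputs up to time $k-1$ are then known. Subtracting their effect shows that the closed-loop and open-loop outputs determine each other. So $x_k$ has conditional covariance $P_k$. Since $s\ge2$, Jensen's inequality gives

$$E|x_k|^s\ge E(\operatorname{tr}P_k)^{s/2},$$

and (b) follows.

Assume (b). By Lemma 5, stationarity and $s\ge2$,

$$\sum_{j=1}^JE\,G(0,jn)^s\le\alpha^{-s/2}\sup_kE(\operatorname{tr}P_k)^{s/2}\qquad\text{for all }J.$$

Hence $E\,h(0,jn)^s\to0$ as $j\to\infty$, and (3) holds. Gaussian noise has bounded moments of all orders, so Theorem 3 gives (c). ∎

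*Proof of Corollary 1.* By the preceding proof and Theorem 3, mean square boundedness under $\mathcal U$ and boundedness of $EP_k$ are both equivalent to (3) with $s=2$ and $\zeta=1$. This condition does not involve $\Sigma_0$. It therefore holds for $p>p_c$ and fails for $p<p_c$.

For each $N$, the quantity $E\,h(0,N)^2$ is a polynomial in $p$. So the set of $p$ satisfying (3) is open in $[0,1]$, and it cannot contain $p_c$ when $p_c>0$. ∎

### C. Proof of Theorem 4

For $j\ge1$, consider the plant $A=4^j$, $B=C=1$, with $x_0=1$ and no noise. Its hidden gains are zero, so (3) holds. If the state is unbounded for some $j$, we are done.

Otherwise, for each $j$ there is a first time $k_j$ with

$$|u_{k_j}|\ge\tfrac12\,4^j\,|x_{k_j}|,$$

since $|x_k|$ at least doubles at every step until this happens. Thus $Y_j=|x_{k_j}|$ is at least 1 and is the largest of $|y_0|,\dots,|y_{k_j}|$. Let $v^{(j)}$ be this output sequence up to time $k_j$, followed by zeros.

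Now consider the plant $A=0$, $B=1$, $C=0$, whose hidden gains are also zero. Take $x_0=0$ and $w=0$. Let $v=v^{(j)}$ with probability $(1-2^{-s})2^{-js}Y_j^{-s}$, and let $v=0$ with the remaining probability. Then $\sup_kE|v_k|^s\le1$.

When $v^{(j)}$ is drawn, the controller sees the same outputs as it did for the $j$th plant, and so applies the same $u_{k_j}$. Since $x_{k+1}=u_k$,

$$E|x_{k_j+1}|^s\ge(1-2^{-s})\,2^{-js}\,(4^j/2)^s.$$

The right side tends to infinity with $j$. ∎

## VII. Conclusions and Future Work

We considered linear plants with reliable actuation, observed through a channel that takes finitely many values and satisfies (H1). Under (H2), a single controller bounds every moment of order at least two that a fully informed controller can bound. In particular it attains the critical values of [1]–[3], including those of degenerate systems, without a model and without detecting losses.

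The result concerns what is possible. The search through all rational rules makes the constants enormous, and it is open how small they can be for a given class of plants. Losses on the actuator link are not covered, because the search in Lemma 1 relies on its inputs being applied. Whether a single controller attains the limit in that case is a natural next question.
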